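# A RANDOMIZED POLYNOMIAL-TIME METHOD FOR NONEXPANSIVE FIXED POINT AND MONOTONE EQUILIBRIUM PROBLEMS IN PRODUCTS OF CAT(0) COMPLEXES WITH FIXED CELL SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a product of $n$ finite $CAT(0)$ simplicial complexes, each having at most $m$ simplices with shapes from a fixed finite list of rational Euclidean simplices. We give a randomized algorithm which, from oracles for a nonexpansive mapping $T:X\to X$ and for the geodesics of the factors, always finds a point $x$ with $d(x,Tx)\le\varepsilon$. Its expected running time is polynomial in $n$, $m$ and $\log(1/\varepsilon)$, although $X$ may have exponentially many cells. For powers of one fixed complex, no geodesic oracle is needed. We deduce bounds of the same kind for monotone equilibrium problems and consistent zero point problems given by their resolvents, and for convex multifacility location in any fixed complex of this type.

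*2020 Mathematics Subject Classification:* 47H09, 47H10, 90C33, 68Q25.

*Keywords:* Hadamard space, polyhedral complex, nonexpansive mapping, equilibrium problem, zero point, ellipsoid method.

## 1. Introduction

Let $(X,d)$ be a metric space in which any two points are joined by a geodesic. For $t\in[0,1]$, we write $tx\oplus(1-t)y$ for the point at distance $(1-t)d(x,y)$ from $x$ on a geodesic from $x$ to $y$. The closed ball with center $b$ and radius $\rho$ is $\mathbb B(b,\rho)$.

**Definition 1.1.** ([2, 5]) The space $X$ is a $CAT(0)$ space if
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. A complete $CAT(0)$ space is an Hadamard space.

In such a space geodesics are unique, the distance between two geodesics is a convex function of the parameter, and the projection $P_B$ onto a nonempty closed convex set $B$ is nonexpansive. A finite product of Hadamard spaces, with $d^2(x,y)=\sum_pd^2(x_p,y_p)$, is an Hadamard space. The quasi-linearization of Berg and Nikolaev [4] is
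$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
It satisfies the Cauchy–Schwarz inequality $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)d(x,y)$.

Eskandani, Lotfikar and Kim [8] combined a quasi-equilibrium problem with a zero point problem in an Hadamard space. Their data are a bifunction $f$, constraint mappings $K_j$ and monotone operators $A_i$. When the feasible set is all of $X$, their standing assumption is that
$$S^*=\Big\{x\in\bigcap_jK_j(x)\cap\bigcap_iA_i^{-1}(0):\ f(x,y)\ge0\ \text{ for all }y\in X\Big\}\tag{1.2}$$
is nonempty. They study the asymptotic behavior of an extragradient scheme and give no bound on its cost. Their numerical example takes place in a space isometric to the Euclidean plane, through $(x_1,x_2)\mapsto(x_1,x_1^2-x_2)$. This leaves the question of how much work such problems require when the space has large dimension and is not flat.

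For monotone data, resolvents turn this into a question about nonexpansive mappings [13, 14]. In a Euclidean ball, the ellipsoid method finds a point with $d(x,Tx)\le\varepsilon$ in time polynomial in the dimension and $\log(1/\varepsilon)$; see Huang, Khachiyan and Sikorski [12]. Iterations that only apply $T$ and take geodesic averages may need order $1/\varepsilon$ steps (Example 5.2).

Less has been established in curved spaces. Rusciano [17] obtained a cutting plane bound on the number of queries for convex minimization on Hadamard manifolds. Criscitiello, Martínez-Rubio and Boumal [7] asked for a method on manifolds whose steps also have polynomial cost, and supplied one in constant curvature. For $CAT(0)$ cubical complexes, Hayashi [11] computed geodesics in polynomial time. Goodwin, Lewis, López-Acedo and Nicolae [9] minimized convex functions on these complexes by applying Euclidean cutting planes in one cell at a time. Their method terminates, but in a product of $n$ complexes exponentially many cells can meet at one point. The splitting method of Bačák [3] does not enumerate cells, but in general it converges sublinearly.

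In this paper, we prove a polynomial bound for products of $CAT(0)$ complexes whose cell shapes belong to a fixed finite list of rational Euclidean simplices (Theorem 3.7). No cubical structure is assumed. The mapping is an arbitrary nonexpansive mapping of the product, given by an oracle, so it may couple all the factors. Geodesics in the factors are also supplied by an oracle, which is unnecessary for powers of a fixed complex. In Section 4, we apply the theorem to (1.2) under monotonicity and nonexpansiveness assumptions, to sums of monotone bifunctions, and to multifacility location.

The method learns, in all factors at once, the direction in which the fixed point lies as seen from a singular point. Each guess is tested by solving a problem whose singularities have lower dimension. The main difficulty is that different factors and directions can matter at exponentially different scales. We overcome it with finite sets of test points adapted to every scale, and with a random mixture of several runs of the ellipsoid method.

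Besides the ellipsoid method [10], we borrow Browder's approximating curve [6], the exchange of simplex vertices to increase volume [1, 15], and a choice of random weights similar to the isolation lemma [16].

## 2. Preliminaries

Fix a finite set $\mathcal S$ of Euclidean simplices with rational squared edge lengths and dimensions at most $D$. All constants and polynomials below may depend on $\mathcal S$.

**Definition 2.1.** An *$\mathcal S$-complex* is a finite connected simplicial complex whose maximal simplices are copies of members of $\mathcal S$, glued by isometries of faces. It carries the length metric.

In a $CAT(0)$ $\mathcal S$-complex, straight segments in simplices are geodesics, because local geodesics are geodesics [5]. Polyhedral complexes with rational cells are included by subdivision.

Points are represented by barycentric coordinates, and running times count bit operations and oracle calls. A mapping is *accessible* if, for a rational point and a rational $\delta>0$, we can obtain a rational point within $\delta$ of its value. This may be done by an oracle, or in polynomial time from the given oracles. Answers are rounded to the requested accuracy. We use the following assumptions.

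**A1:** $X=Y_1\times\dots\times Y_n$, where each $Y_p$ is an explicitly listed $CAT(0)$ $\mathcal S$-complex with at most $m$ simplices.

**A2:** In each $Y_p$, the mappings $(x,y)\mapsto d(x,y)$ and $(t,x,y)\mapsto tx\oplus(1-t)y$ are accessible.

Under A2, projections onto balls are accessible. We fix an integer $\Delta=O(nm)$ with $\Delta\ge\max\{1,\operatorname{diam}X\}$.

**Lemma 2.2.** *If every $Y_p$ is one fixed $CAT(0)$ $\mathcal S$-complex $Y$, then A2 holds without an oracle.*

*Proof.* A geodesic meets each simplex in a segment, so it is a polygonal path with at most $m$ pieces. The graphs of both mappings are therefore defined by fixed first-order formulas over the reals with rational coefficients. By the Tarski–Seidenberg theorem, the statement that an output coordinate is at most $c$ is a fixed Boolean combination of polynomial inequalities in $c$ and the input. Bisection on $c$ completes the proof. □

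Let $F$ be a simplex of a factor $Y$. For each simplex $G\supset F$, project the vertices of $G$ outside $F$ orthogonally along the affine hull of $F$, and form the cone generated by the resulting vectors. These simplicial cones are the cells of the *normal cone* $C_F$. We use coordinates in these generators, whose Gram matrices are rational. The apex is denoted by $o$, and $|u|=d(o,u)$.

We recall the local structure theorem [5, Theorems I.7.16 and I.7.39]. Suppose that $b'$ lies in the relative interior of $F$. Suppose also that, in every simplex containing $b'$, all faces missing $b'$ are at distance at least $\rho$ from $b'$. Then the open ball of radius $\rho/2$ about $b'$ is naturally isometric to the corresponding ball about the apex of $\mathbb R^{\dim F}\times C_F$.

Taking $b'$ to be the barycenter of $F$ and rescaling shows that $C_F$ is an Hadamard space. It also shows that A2 makes the distances and geodesics of $C_F$ accessible.

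**Lemma 2.3.** *There is a constant $r\in(0,1]$, with $1/r$ an integer, having the following property. Let $b$ be a rational point of $Y$, or a rational point of $C_F$ with $\frac12\le|b|\le1$. Then $\mathbb B(b,2r)$ is isometric to a ball in a space $\mathbb R^e\times C_G$, where $e\le D$, and this ball lies within distance $\frac12$ of the apex. In the second case, $\dim C_G<\dim C_F$. The isometry and its inverse are accessible.*

*Proof.* The point $b$ has at most $D+1$ nonzero coordinates, and the largest is bounded below by a positive constant. Let $\alpha>0$ be a smaller rational constant. One of the intervals $(\alpha^{i+1},\alpha^i]$, $1\le i\le D+2$, contains no coordinate of $b$. Replace all coordinates that are at most $\alpha^{i+1}$ by zero. In the case of $Y$, add their sum to a largest coordinate. Call the resulting point $b'$.

Since there are finitely many shapes, there are constants $c_1>0$ and $0<c_2\le1$ such that $d(b,b')\le c_1\alpha^{i+1}$ and the local structure theorem applies at $b'$ with $\rho=c_2\alpha^i$. For $C_F$, we apply it after truncating the cone far from $b$. Choose $\alpha\le c_2/(8c_1)$ and $r\le c_2\alpha^{D+2}/16$. Then $\mathbb B(b,2r)\subset\mathbb B(b',\rho/4)$.

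In the second case $b'\ne o$, so $b'$ is in the relative interior of a cell corresponding to some $G\supsetneq F$. The tangent cone there is $\mathbb R^{\dim G-\dim F}\times C_G$. In both cases the isometry is affine on cells, and its coefficients are obtained by orthogonalization. □

**Lemma 2.4.** *For $z\in C_F$, the function $\psi(u)=\langle\overrightarrow{ou},\overrightarrow{oz}\rangle$ is positively homogeneous, concave and $|z|$-Lipschitz on $C_F$.*

*Proof.* The law of cosines in a Euclidean cone gives $\psi(u)=|u||z|\cos\angle(u,z)$. For $z\ne o$,
$$-\psi(u)/|z|=\lim_{t\to\infty}\big(d(u,tz)-t|z|\big),$$
which is a limit of convex $1$-Lipschitz functions. □

Let $S$ be a full-dimensional simplex in a vector space of dimension at most $D$, with barycentric coordinate functions $\lambda_i$. For any point $u$ of that space, put
$$[u]_S=\max_i|\lambda_i(u)|.$$
When $[u]_S\ge2$, to *insert $u$ into $S$* means to replace a vertex with $|\lambda_i(u)|\ge2$ by $u$. This multiplies the volume of $S$ by $|\lambda_i(u)|$.

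**Lemma 2.5.** *Let $0<s<1$, and suppose that $h=(D+1)/s$ is an integer. For each $u$ there is $a\in(1-s)u+sS$ such that all $h\lambda_i(a)$ are integers. Moreover,*
$$(1-s)[u]_S-s\le[a]_S\le(1-s)[u]_S+s.$$

*Proof.* The integers $\lceil h(1-s)\lambda_i(u)\rceil$ have sum at most $h(1-s)+D+1=h$. Increase one of them until the sum is $h$, and take them as the values $h\lambda_i(a)$. The numbers $\lambda_i(a)-(1-s)\lambda_i(u)$ are nonnegative and have sum $s$. Both assertions follow. □

We use the central-cut ellipsoid method in the following form.

**Lemma 2.6.** ([10, Section 3.2]) *Given $N$ and a rational $\eta\in(0,1)$, there is a deterministic procedure which proposes points $\Phi^1,\Phi^2,\dots\in\mathbb Q^N$ and receives a nonzero rational vector $g^i$ after the proposal $\Phi^i$. There is a known bound $I$, polynomial in $N$ and $\log(1/\eta)$, such that no $\Phi^*\in[-1,1]^N$ satisfies*
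$$g^i\cdot(\Phi^*-\Phi^i)\ge\eta\|g^i\|_1\qquad(1\le i\le I).\tag{2.1}$$
*These proposals have length polynomial in $N$ and $\log(1/\eta)$ and are computed in polynomial time.*

Indeed, (2.1) would keep a cube of side $2\eta$ inside all the ellipsoids. We call this procedure a *search*, and the vectors $g^i$ its *cuts*.

**Definition 2.7.** A *model space* is a product $Z=\mathbb R^N\times\prod_pC_p$ with at most $n$ normal cones $C_p$, each of positive dimension. Its *rank* is $\max_p\dim C_p$, or zero if there are no cones. For $0<\kappa\le1$, a mapping $T:Z\to Z$ is *$\kappa$-admissible* if it is an accessible $(1-\kappa)$-contraction with values in $[-1,1]^N\times\prod_p\mathbb B(o,1)$.

**Lemma 2.8.** *Assume A1 and A2, and consider either of the following situations with rational data.*

(i) *$T$ is an accessible $(1-\kappa)$-contraction of $X$, and $B=\prod_p\mathbb B(b_p,r)$.*

(ii) *$T$ is $\kappa$-admissible on a model space of rank $j\ge1$, and $B=\mathbb R^N\times\prod_pB_p$. Each $B_p$ is either $\{o\}$ or $\mathbb B(M_pa_p,rM_p)$, with $\frac12\le|a_p|\le1$ and $0<M_p\le2$.*

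*Then approximating the fixed point of $P_BT$ reduces to approximating the fixed point of a $\kappa$-admissible mapping on a model space $Z'$. The rank of $Z'$ is at most $D$ in case* (i) *and at most $j-1$ in case* (ii). *At most $nD$ new Euclidean coordinates are introduced.*

*Proof.* Omit the singleton factors and apply Lemma 2.3 to each ball, rescaling by $M_p$ in case (ii). We obtain an isometry $\iota$ of $B$ onto a set $B'\subset Z'$ that is a product of balls and a Euclidean space. The mapping
$$T'=\iota\circ P_B\circ T\circ\iota^{-1}\circ P_{B'}$$
is a $(1-\kappa)$-contraction whose values satisfy the required bounds. Its fixed point is the image under $\iota$ of the fixed point of $P_BT$. It is accessible because all its constituents are accessible and nonexpansive. Small rounding errors do not leave the domains of the isometries, which are defined on balls of twice the radius. □

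## 3. Finite termination and polynomial complexity

Until the end of Proposition 3.5, $T$ is a $\kappa$-admissible mapping on a model space $Z$ of rank $j\ge1$. We suppose that fixed points of $\kappa$-admissible mappings in lower rank can be approximated to any accuracy. Let $z$ be the unknown fixed point of $T$, and put
$$\psi_p(u)=\langle\overrightarrow{ou},\overrightarrow{oz_p}\rangle\qquad(u\in C_p).$$
Since $|z_p|\le1$, each $\psi_p$ is $1$-Lipschitz.

Given a rational $\varepsilon\in(0,1)$, let $L$ be the least integer such that
$$\eta:=2^{-L}\le\frac{r\varepsilon^2}{160n}.$$
For each maximal cell $\tau$ of $C_p$, let $\tau^1=\{u\in\tau:|u|\le1\}$. Choose a full-dimensional rational simplex $S_\tau\subset\tau^1$, depending only on the shape of $\tau$. Fix an integer constant
$$R\ge\max\Big\{48(D+1)+2,\ \max_\tau\frac{\operatorname{vol}\tau^1}{\operatorname{vol}S_\tau}\Big\}.$$

For each triple $(p,\tau,k)$ with $0\le k\le L$, the algorithm keeps a simplex $S_{p,\tau,k}\subset\tau^1$. We call $k$ its *level*. We shall prove that, at all times,
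$$\psi_p\ge-2^{-k}\quad\text{on }S_{p,\tau,k}.\tag{3.1}$$
Points constructed for different triples are regarded as different indices, even when they coincide geometrically.

**Algorithm 3.1.**

**Initialization:** Put $S_{p,\tau,k}=2^{-k}S_\tau$.

**Step 1:** For $k\ge1$, consider $o$ and the points $v/2$, where $v$ is a vertex of $S_{p,\tau,k-1}$. If one of these points $u$ has $[u]_{S_{p,\tau,k}}\ge2$, insert it into $S_{p,\tau,k}$. Repeat until no such insertion is possible.

**Step 2:** Form the following points for every triple, using the barycentric coordinates of $S=S_{p,\tau,k}$.

- For $k<L$, the *coarse points* are those $c\in\tau^1$ for which all $2(D+1)\lambda_i(c)$ are integers and $2\le[c]_S\le R$. Let $\mathcal C$ consist of all coarse points and one extra index $*$. Put
$$J=|\mathcal C|,\qquad\gamma=\frac1{8J^2},\qquad s=\frac{\gamma r^2}{16},\qquad h=\frac{D+1}s.$$
- The *fine points* are those $a\in\tau^1$ for which all $h\lambda_i(a)$ are integers, $|a|\ge\frac12$, $[a]_S\le R$, and either $k=L$ or $[a]_S\ge5$. Let $\mathcal A_p$ be the set of fine points belonging to $p$, and let $\mathcal A=\bigcup_p\mathcal A_p$.

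To each fine point $a$ of level $k<L$, assign a coarse point $c\in\frac12a+\frac12S$ of the same triple. Call $a$ a *child* of $c$.

For each $c\in\mathcal C$, start a new search in $\mathbb R^{\mathcal A}$ with parameter $\eta$, and denote its current proposal by $\Phi^c$. Whenever the search of a coarse point $c$ has received $I$ cuts, insert $c$ into its simplex and return to Step 1.

**Step 3:** If $|\Phi^c_a|>2$ for some $c$ and $a$, give search $c$ the cut $-\operatorname{sign}(\Phi^c_a)e_a$, where $e_a$ is a coordinate vector. If $c$ has level $k$ and $\Phi^c_a>-2^{-k-1}$ for a child $a$ of $c$, give it the cut $-e_a$. Repeat until neither case occurs.

**Step 4:** Draw independent uniform weights $\theta_c\in\{1,\dots,2J\}$, and put
$$\Psi=\frac{\sum_c\theta_c\Phi^c}{\sum_c\theta_c}.$$
Repeat the draw until every coarse point $c$ having children satisfies
$$\Big|\max_{a\text{ child of }c}\Psi_a\Big|\ge\gamma2^{-k},\tag{3.2}$$
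where $k$ is the level of $c$.

**Step 5:** Put $M_p=\max\{\eta,\max_{a\in\mathcal A_p}\Psi_a\}$. If $M_p=\eta$, let $B_p=\{o\}$. Otherwise choose $a_p\in\mathcal A_p$ with $\Psi_{a_p}=M_p$, and let $B_p=\mathbb B(M_pa_p,rM_p)$. Put $B=\mathbb R^N\times\prod_pB_p$. Using Lemma 2.8, approximate the fixed point $x$ of $P_BT$ within a sufficiently small constant multiple of $\eta^2$.

**Step 6:** Estimate $d(x,Tx)$ within $\varepsilon/2$. If the estimate is at most $3\varepsilon/2$, output the approximation to $x$ and stop. Otherwise compute the vector $g$ of Proposition 3.4, give it to a search $c$ maximizing $g\cdot\Phi^c$, and go to Step 3.

**Remark 3.2.** The coarse point assigned to a fine point exists by Lemma 2.5 with parameter $\frac12$, since $\frac52-\frac12=2$.

Each draw in Step 4 succeeds with probability at least $\frac12$. To see this, fix a coarse point $c$ having children and consider
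$$\mu_c=2^k\max_{a\text{ child of }c}\ \sum_{c'}\theta_{c'}\Phi^{c'}_a.$$
By Step 3, increasing $\theta_c$ by one decreases $\mu_c$ by at least $\frac12$. Given the other weights, at most one value of $\theta_c$ therefore gives $|\mu_c|<\frac14$. By the union bound, all $|\mu_c|$ are at least $\frac14$ with probability at least $\frac12$. This implies (3.2), because $\sum_c\theta_c\le2J^2$.

A *phase* is the period between consecutive executions of Step 1. Within a phase, define
$$\Psi^*_a=\psi_p(a)\qquad(a\in\mathcal A_p).$$
Thus $\Psi^*\in[-1,1]^{\mathcal A}$. Put $\sigma=1+r^2/4$, and note that $\sigma^2\le1+r^2$.

The following estimate is the central point of the proof. It bounds $\psi_p$ in every direction through a single fine point, with an error that is only a small multiple of $M_p$. This holds even when $M_p$ is exponentially small.

**Proposition 3.3.** *Suppose that* (3.1) *holds, and let $\Psi$ and $M_p$ be as in Steps 4 and 5. For every rational $y\in C_p\setminus\{o\}$, one can compute in polynomial time a point $a\in\mathcal A_p$ such that*
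$$\psi_p(y)-\sigma M_p|y|\le\frac{|y|}{1-s}\,(\Psi^*_a-\Psi_a).\tag{3.3}$$

*Proof.* Let $u=y/|y|$, choose a maximal cell $\tau$ containing $u$, and write $S_k=S_{p,\tau,k}$. Let $k$ be the least level with $[u]_{S_k}\ge12$, and put $k=L$ if there is none.

We first show that $[u]_{S_k}\le R$. If $k=0$, then $|\lambda_i(u)|\operatorname{vol}S_0$ is the volume of a simplex contained in $\tau^1$. Since $\operatorname{vol}S_0\ge\operatorname{vol}S_\tau$, the bound follows. If $k\ge1$, then $[u]_{S_{k-1}}<12$. Hence $u/2$ is an affine combination of the halved vertices of $S_{k-1}$, with coefficients of absolute value less than $12$. Step 1 gives $[u/2]_{S_k}\le24(D+1)$ and $[o]_{S_k}\le2$. As $u=2(u/2)-o$, we get $[u]_{S_k}\le48(D+1)+2\le R$.

Let $a\in(1-s)u+sS_k$ be given by Lemma 2.5. Then $a\in\tau^1$, $|a|\ge1-2s\ge\frac12$ and $[a]_{S_k}\le R$. If $k<L$, then also $[a]_{S_k}\ge12-13s\ge5$. Thus $a$ is a fine point. Finding it requires only rational arithmetic and comparisons involving $|y|$, which is the square root of a rational number. Concavity and (3.1) give
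$$(1-s)\psi_p(u)\le\Psi^*_a+s2^{-k}.\tag{3.4}$$

We next claim that
$$\Psi_a+s2^{-k}\le(1+r^2/16)M_p.\tag{3.5}$$
For $k=L$, this follows from $\Psi_a\le M_p$ and $2^{-L}\le M_p$. For $k<L$, apply (3.2) to the coarse point of which $a$ is a child. If the maximum there is negative, then $\Psi_a\le-\gamma2^{-k}$, so the left side of (3.5) is negative. If the maximum is positive, then $M_p\ge\gamma2^{-k}$, so $s2^{-k}\le r^2M_p/16$. This proves the claim.

Finally, $1+r^2/16\le(1-s)\sigma$. Combining (3.4) and (3.5) gives
$$(1-s)\big(\psi_p(u)-\sigma M_p\big)\le\Psi^*_a-\Psi_a,$$
and (3.3) follows by homogeneity. □

**Proposition 3.4.** *Suppose that* (3.1) *holds and that the algorithm does not stop in Step 6. Then one can compute in polynomial time a nonzero rational vector $g$ such that*
$$g\cdot(\Psi^*-\Psi)\ge\eta\|g\|_1.$$

*Proof.* Put $w=Tx$. Then $x=P_Bw$ and $d(x,w)\ge\varepsilon$. The Euclidean components of $x$ and $w$ agree, and $d(w,z)\le d(x,z)$. Therefore
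$$\sum_p\langle\overrightarrow{x_pw_p},\overrightarrow{x_pz_p}\rangle=\tfrac12\big(d^2(x,w)+d^2(x,z)-d^2(w,z)\big)\ge\tfrac12\varepsilon^2.\tag{3.6}$$
We shall define $y_p\in C_p$ and $\beta_p\ge0$ such that
$$\langle\overrightarrow{x_pw_p},\overrightarrow{x_pz_p}\rangle\le\psi_p(y_p)-\sigma M_p|y_p|-\beta_p(\Psi^*_{a_p}-\Psi_{a_p})+2\eta.\tag{3.7}$$
Terms containing $a_p$ are omitted when $B_p=\{o\}$.

If $B_p=\{o\}$, take $y_p=w_p$ and $\beta_p=0$. The left side of (3.7) is $\psi_p(w_p)$, and $\sigma M_p|w_p|\le2\eta$. So (3.7) holds.

Otherwise put
$$b=M_pa_p,\qquad\rho=rM_p,\qquad t=d(x_p,w_p)/\rho,\qquad y_p=tx_p,\qquad\beta_p=tM_p.$$
If $t=0$, then (3.7) is immediate. If $t>0$, then $d(b,x_p)=\rho$ and $x_p=\frac t{1+t}b\oplus\frac1{1+t}w_p$. By (1.1),
$$(1+t)d^2(x_p,z_p)\le td^2(b,z_p)+d^2(w_p,z_p)-t(1+t)\rho^2.$$
It follows that
$$\begin{aligned}
2\langle\overrightarrow{x_pw_p},\overrightarrow{x_pz_p}\rangle&\le t\big(d^2(b,z_p)-d^2(x_p,z_p)-\rho^2\big)\\
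&=t\big(|b|^2-|x_p|^2-r^2M_p^2-2M_p\Psi^*_{a_p}+2\psi_p(x_p)\big)\\
&\le2t\big(\psi_p(x_p)-\sigma M_p|x_p|-M_p(\Psi^*_{a_p}-M_p)\big).
\end{aligned}$$
The last line uses $|b|\le M_p$ and $2\sigma M_p|x_p|\le|x_p|^2+(1+r^2)M_p^2$. Since $M_p=\Psi_{a_p}$, we obtain (3.7).

In the second case, $d(x_p,w_p)\le d(b,w_p)\le3$ and $|x_p|\le2M_p$. Hence, in both cases,
$$\beta_p\le3/r,\qquad|y_p|\le6/r.\tag{3.8}$$

Since $M_p\ge\eta$, the accuracy in Step 5 suffices to compute rational $\tilde y_p$ and $\tilde\beta_p$ within $\varepsilon^2/(100n)$ of $y_p$ and $\beta_p$. The right side of (3.7) is $4$-Lipschitz in $y_p$ and $3$-Lipschitz in $\beta_p$. Also $2n\eta\le\varepsilon^2/80$. Thus (3.6) and (3.7) yield
$$\sum_p\Big(\psi_p(\tilde y_p)-\sigma M_p|\tilde y_p|-\tilde\beta_p(\Psi^*_{a_p}-\Psi_{a_p})\Big)\ge\frac{\varepsilon^2}4.$$
For $\tilde y_p\ne o$, let $a'_p$ be the fine point supplied by Proposition 3.3. Omitting zero terms, put
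$$g^0=\sum_p\Big(\frac{|\tilde y_p|}{1-s}\,e_{a'_p}-\tilde\beta_pe_{a_p}\Big).$$
By (3.3), $g^0\cdot(\Psi^*-\Psi)\ge\varepsilon^2/4$. Choose a rational $g$ with $\|g-g^0\|_1\le\varepsilon^2/24$. Using $\|\Psi^*-\Psi\|_\infty\le3$ and (3.8), we find
$$g\cdot(\Psi^*-\Psi)\ge\varepsilon^2/8,\qquad\|g\|_1\le20n/r.$$
The choice of $\eta$ completes the proof. □

**Proposition 3.5.** *Algorithm 3.1 maintains* (3.1) *and outputs a point $\tilde x$ with $d(\tilde x,T\tilde x)\le3\varepsilon$. The number of executions of Step 5 is bounded by a polynomial in $n$, $m$ and $L$. Apart from the lower-rank computations and the evaluations of $T$, its expected running time is polynomial in $N$, $n$, $m$ and $L$.*

*Proof.* Initially (3.1) holds because $\psi_p(u)\ge-|u|$. By concavity, an insertion preserves (3.1) whenever the inserted point satisfies the same inequality. For the insertions in Step 1, this follows from homogeneity.

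Consider a phase that begins with (3.1) valid. The cuts of the first kind in Step 3 satisfy the inequality in (2.1) with $\Phi^*=\Psi^*$. So do the cuts in Step 6, since the chosen search has $g\cdot\Phi^c\ge g\cdot\Psi$ and Proposition 3.4 applies. The search $*$ receives no other cuts, so it never receives $I$ of them.

Now suppose that a coarse point $c$ of level $k$ satisfies $\psi_p(c)<-2^{-k}$. For each child $a$ of $c$, concavity and (3.1) give
$$\psi_p(c)\ge\tfrac12\psi_p(a)-\tfrac12\,2^{-k},$$
and hence $\Psi^*_a<-2^{-k}$. Each cut of the second kind given to this search then satisfies
$$-e_a\cdot(\Psi^*-\Phi^c)>2^{-k-1}\ge\eta.$$
By Lemma 2.6, this search cannot receive $I$ cuts either.

Consequently, the coarse point inserted at the end of a phase satisfies $\psi_p(c)\ge-2^{-k}$. This proves (3.1) throughout.

Every insertion at least doubles a volume. The volume of $S_{p,\tau,k}$ is initially at least $2^{-kD}\operatorname{vol}S_\tau$ and never exceeds $\operatorname{vol}\tau^1$. There are $O(nmL)$ triples, so there are $O(nmL^2)$ insertions and phases. In each phase,
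$$J=O(nmL),\qquad h=O(J^2),\qquad|\mathcal A|=O(nmL\,h^D),$$
and at most $JI$ cuts are made. Every execution of Step 5 except the last is followed by a cut. This proves the bound on their number.

Each insertion multiplies a common denominator of the simplex vertices by at most $2(D+1)$, so their coordinates have polynomial length. Remark 3.2 bounds the expected number of draws. Finally, at termination $d(x,Tx)\le2\varepsilon$ and $d(\tilde x,x)\le\varepsilon/2$. Hence $d(\tilde x,T\tilde x)\le3\varepsilon$. □

**Proposition 3.6.** *Under A1 and A2, the fixed point of a $\kappa$-admissible mapping on a model space can be approximated within $\delta\in(0,1)$ in expected time polynomial in $N$, $n$, $m$ and $\log(1/(\kappa\delta))$. Here an evaluation of the mapping counts as an oracle call.*

*Proof.* Since $d(x,z)\le d(x,Tx)/\kappa$, it suffices to find $x$ with $d(x,Tx)\le3\varepsilon$, where $\varepsilon=\kappa\delta/3$.

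In rank zero we may assume $N\ge1$, and we use the argument of [12]. Run one search in $\mathbb R^N$ with parameter $\varepsilon^2/(16N)$. Keep its proposal $x$ in $[-2,2]^N$ by coordinate cuts, and apply the stopping test of Step 6. If the test fails, then
$$(Tx-x)\cdot(z-x)\ge\tfrac12|Tx-x|^2\ge\tfrac12\varepsilon^2.$$
A rational approximation $g$ to $Tx-x$ satisfies $g\cdot(z-x)\ge\varepsilon^2/4$ and $\|g\|_1\le4N$. We use it as the next cut. Lemma 2.6 with $\Phi^*=z$ shows that the procedure stops in polynomial time.

In positive rank, use Algorithm 3.1 and induction. Each level of the recursion makes polynomially many calls to the next. It leaves $\kappa$ unchanged and adds at most $nD$ Euclidean coordinates. The number of requested binary digits in these calls is $O(L)=O(\log(n/\varepsilon))$. An evaluation of the new mapping requires one evaluation of the old one and polynomial additional work. The depth is at most the constant $D$, so the total cost is polynomial. □

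We can now prove the main theorem.

**Theorem 3.7.** *Fix $\mathcal S$, assume A1 and A2, and let $T:X\to X$ be an accessible nonexpansive mapping. There is a randomized algorithm which, for every rational $\varepsilon\in(0,1)$, returns a point $x\in X$ with*
$$d(x,Tx)\le\varepsilon.$$
*Its output is always correct, and its expected running time is polynomial in $n$, $m$ and $\log(1/\varepsilon)$. If $X=Y^n$ for a fixed complex $Y$, assumption A2 may be omitted.*

*Proof.* Fix a vertex $v$ of $X$. For $0<\kappa\le1$, the mapping
$$T_\kappa x=\kappa v\oplus(1-\kappa)Tx$$
is a $(1-\kappa)$-contraction. Its fixed point $z_\kappa$ satisfies $d(z_\kappa,Tz_\kappa)\le\kappa\Delta$, and $z_1=v$. Moreover,
$$\begin{aligned}d(z_\kappa,z_{\kappa'})&\le d(T_\kappa z_\kappa,T_\kappa z_{\kappa'})+d(T_\kappa z_{\kappa'},T_{\kappa'}z_{\kappa'})\\&\le(1-\kappa)d(z_\kappa,z_{\kappa'})+|\kappa-\kappa'|\Delta.\end{aligned}$$
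For $\kappa_i=(1-r/(2\Delta))^i$, it follows that $d(z_{\kappa_i},z_{\kappa_{i+1}})\le r/2$.

Put $\delta=\min\{r/2,\varepsilon/4\}$, and suppose that we know a rational point $b$ within $\delta$ of $z_{\kappa_i}$. Then $z_{\kappa_{i+1}}$ belongs to $B=\prod_p\mathbb B(b_p,r)$, so it is the fixed point of $P_BT_{\kappa_{i+1}}$. Lemma 2.8(i) and Proposition 3.6 approximate it within $\delta$.

Stop at the first $i$ with $\kappa_i\Delta\le\varepsilon/2$. There are $O(\Delta\log(2\Delta/\varepsilon))$ stages, and $\log(1/\kappa_i)=O(\log(2\Delta/\varepsilon))$ in all of them. The final approximation $x$ satisfies $d(x,Tx)\le\varepsilon/2+2\delta\le\varepsilon$. The last assertion follows from Lemma 2.2. □

**Remark 3.8.** The theorem bounds the residual $d(x,Tx)$. If $T$ is a $(1-\kappa)$-contraction, it also approximates the fixed point itself, with an additional polynomial dependence on $\log(1/\kappa)$. The degree of our polynomial grows with $D$. We do not claim a polynomial bound when the shapes or the dimension of the individual factors are allowed to vary.

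## 4. Application

In this section, all algorithms are randomized and always correct, and all time bounds are in expectation. We begin with common solutions.

**Corollary 4.1.** *Assume A1 and A2. Let $T_1,\dots,T_\ell:X\to X$ be accessible nonexpansive mappings with a common fixed point. A point $x$ with $d(x,T_ix)\le\varepsilon$ for every $i$ can be found in time polynomial in $n$, $m$, $\ell$ and $\log(1/\varepsilon)$.*

*Proof.* Put $U_ix=\frac12x\oplus\frac12T_ix$. Apply Theorem 3.7 to $U_\ell\circ\dots\circ U_1$ with accuracy $\varepsilon^2/(8\ell^2\Delta)$. Denote the output by $x_0$, and put $x_i=U_ix_{i-1}$. For a common fixed point $q$, (1.1) gives
$$d^2(x_i,q)\le d^2(x_{i-1},q)-d^2(x_{i-1},x_i).$$
Hence $\sum_id^2(x_{i-1},x_i)\le2\Delta d(x_0,x_\ell)\le\varepsilon^2/(4\ell^2)$. Therefore
$$d(x_0,T_ix_0)\le2d(x_0,x_{i-1})+2d(x_{i-1},x_i)\le\varepsilon.\qquad\square$$

**Definition 4.2.** (cf. [13]) A bifunction $f:X\times X\to\mathbb R$ with $f(x,x)=0$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. A *resolvent* of $f$ with parameter $\lambda>0$ is a mapping $J^f_\lambda:X\to X$ such that $u=J^f_\lambda x$ satisfies
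$$\lambda f(u,y)\ge\langle\overrightarrow{ux},\overrightarrow{uy}\rangle\qquad(y\in X).\tag{4.1}$$

A resolvent of a monotone bifunction is nonexpansive. Indeed, for $u=J^f_\lambda x$ and $u'=J^f_\lambda x'$, adding two instances of (4.1) gives $d^2(u,u')\le\langle\overrightarrow{xx'},\overrightarrow{uu'}\rangle$, and the Cauchy–Schwarz inequality applies. By (4.1), its fixed points solve the equilibrium problem $f(x,\cdot)\ge0$. Conversely, taking $y=x$ and using monotonicity shows that every solution is fixed.

Likewise, the resolvent of a monotone operator $A_i$ is nonexpansive and has fixed point set $A_i^{-1}(0)$ [14]. We obtain the following consequence of Corollary 4.1.

**Corollary 4.3.** *Assume A1, A2 and $S^*\ne\emptyset$. Suppose that $f$ and the $A_i$ are monotone and have accessible resolvents defined on $X$. Suppose also that each $K_j$ has nonempty closed convex values and that $x\mapsto P_{K_j(x)}x$ is accessible and nonexpansive. Then a point $x$ satisfying*
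$$d(x,J^f_\lambda x)\le\varepsilon,\qquad d(x,J^{A_i}_\lambda x)\le\varepsilon,\qquad d(x,K_j(x))\le\varepsilon\quad\text{for all }i,j$$
*can be found in time polynomial in $n$, $m$, the number of mappings and $\log(1/\varepsilon)$.*

These hypotheses on $f$ and $K_j$ are stronger than the pseudo-monotonicity and quasi-nonexpansiveness considered in [8].

The next result concerns sums, and it does not require the summands to have a common solution. Its proof uses the usual estimate for a cycle of proximal steps, as in [3]. Theorem 3.7 allows us to take the step size exponentially small.

**Theorem 4.4.** *Assume A1 and A2. Let $f=f_1+\dots+f_\ell$, where each $f_i$ is monotone and each $f_i(y,\cdot)$ is $\Lambda$-Lipschitz for a given $\Lambda\ge1$. Suppose that resolvents $J^{f_i}_\lambda$ are accessible, with the rational parameter $\lambda>0$ as part of the query. Then a point $x$ with*
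$$f(y,x)\le\varepsilon\qquad\text{for all }y\in X$$
*can be found in time polynomial in $n$, $m$, $\ell$ and $\log(\Lambda/\varepsilon)$.*

*Proof.* For $x_0\in X$, put $x_i=J^{f_i}_\lambda x_{i-1}$. Taking $y=x_{i-1}$ in (4.1) gives $d(x_i,x_{i-1})\le\lambda\Lambda$. For arbitrary $y$, monotonicity and (4.1) give
$$2\lambda f_i(y,x_i)\le d^2(x_{i-1},y)-d^2(x_i,y).$$
Summing and using $d(x_0,x_i)\le\ell\lambda\Lambda$, we obtain
$$f(y,x_0)\le\ell^2\Lambda^2\lambda+\frac\Delta\lambda\,d(x_0,x_\ell).$$
Choose $\lambda=\varepsilon/(2\ell^2\Lambda^2)$, and apply Theorem 3.7 to $x_0\mapsto x_\ell$ with accuracy $\lambda\varepsilon/(2\Delta)$. □

For convex minimization with terms involving boundedly many variables, function values suffice.

**Theorem 4.5.** *Fix a $CAT(0)$ $\mathcal S$-complex $Y$ and an integer $\nu$. Let $\varphi=\varphi_1+\dots+\varphi_\ell$ on $Y^n$. Suppose that each $\varphi_i$ is convex, is $\Lambda$-Lipschitz for a given $\Lambda\ge1$, has accessible values, and depends on a given set of at most $\nu$ factors. Then a point $x$ with*
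$$\varphi(x)\le\min_{Y^n}\varphi+\varepsilon$$
*can be found in time polynomial in $n$, $\ell$ and $\log(\Lambda/\varepsilon)$.*

*Proof.* Put $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$. By (1.1), the minimizer $u$ of
$$H(y)=\varphi_i(y)+\frac1{2\lambda}d^2(x,y)$$
satisfies
$$H(y)\ge H(u)+\frac1{2\lambda}d^2(u,y)\qquad(y\in Y^n).\tag{4.2}$$
This is (4.1) for $f_i$, so we may take $J^{f_i}_\lambda x=u$.

The point $u$ differs from $x$ only in the factors on which $\varphi_i$ depends. Their product has at most $m^\nu$ cells, which is a constant. On each cell, $H$ is a Lipschitz convex function on a Euclidean polytope, and its values are accessible by Lemma 2.2. Such a function can be minimized to a prescribed accuracy in time polynomial in the logarithms of its Lipschitz constant and of the inverse accuracy [10, Section 4.3].

Comparing the cells, we find a point whose value is within $\delta^2/(2\lambda)$ of $H(u)$. By (4.2), it lies within $\delta$ of $u$. The resolvents are therefore accessible, and Theorem 4.4 applies. □

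**Corollary 4.6.** *Fix a $CAT(0)$ $\mathcal S$-complex $Y$ and $\alpha,\beta\in\{1,2\}$. Given rational points $b_i\in Y$ and nonnegative rational weights, the function*
$$\sum_{p,q}w_{pq}\,d^\alpha(x_p,x_q)+\sum_{p,i}w'_{pi}\,d^\beta(x_p,b_i)$$
*can be minimized on $Y^n$ within $\varepsilon$ in time polynomial in $n$, the binary length of the data and $\log(1/\varepsilon)$. No oracle is required.*

*Proof.* Apply Lemma 2.2 and Theorem 4.5 with $\nu=2$. □

This includes multifacility location ($\alpha=\beta=1$) and the discrete Dirichlet problem for harmonic mappings ($\alpha=\beta=2$). It also includes total variation denoising ($\alpha=1$, $\beta=2$), which was studied for manifold-valued data in [18].

## 5. Examples

We close with two examples that indicate the scope of the results. Our bounds are theoretical, and we report no numerical experiments.

**Example 5.1.** Glue seven unit equilateral triangles cyclically around a vertex $v$. The total angle at $v$ is $7\pi/3>2\pi$, so the resulting disk $Y$ is an Hadamard space that is not flat. This angle is not a multiple of $\pi/2$, so $Y$ is not isometric to a cubical complex.

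The space $Y^n$ has dimension $2n$ and has $7^n$ maximal cells, all containing $(v,\dots,v)$. A method that certifies optimality at this point by inspecting the incident cells must inspect all of them. Nevertheless, Theorem 3.7 applies to every accessible nonexpansive mapping of $Y^n$.

For instance, consider
$$\varphi(x)=\sum_pd^2(x_p,b_p)+\sum_{p,q}w_{pq}\,d(x_p,x_q)$$
with rational data and $w_{pq}\ge0$. Its minimizer $x^*$ satisfies $\varphi(x)\ge\varphi(x^*)+d^2(x,x^*)$. Corollary 4.6 with accuracy $\varepsilon^2$ therefore locates $x^*$ within distance $\varepsilon$, in expected time polynomial in the length of the data and $\log(1/\varepsilon)$.

**Example 5.2.** Let $X=[0,1]$ and $Tx=\max\{x-2\varepsilon,0\}$. Consider any scheme that starts at $1$ and forms new points by applying $T$ or by taking convex combinations of points already obtained. This covers the Mann and Ishikawa iterations, and the Halpern iteration anchored at the starting point.

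After $k$ evaluations of $T$, every available point is at least $1-2k\varepsilon$. The condition $d(x,Tx)\le\varepsilon$ forces $x\le\varepsilon$, so the scheme needs at least $(1-\varepsilon)/(2\varepsilon)$ evaluations. Thus no choice of parameters in these iterations gives the dependence on $\varepsilon$ obtained in Theorem 3.7.
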